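# Optimally Trading Vocabulary Size for Token Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a tokenizer under a vocabulary budget. The smallest token count achievable with $K$ tokens is known to be inapproximable, so we allow the learner $BK$ tokens and compare it with the best vocabulary of size $K$. Let $L$ be the length of the longest document, and let $r\le L$ be the largest number of consecutive copies of one string in a document. For every $B\ge\log^6L$, we show that the best ratio achievable in polynomial time is $\Theta(1+\log r/\log B)$. The upper bound is unconditional and comes from a deterministic rounding of a linear program. The lower bound assumes that learning sparse parities with noise is subexponentially hard. On corpora without long repetitions, a polylogarithmically larger vocabulary already gives ratio $1+\varepsilon$. The results hold both for arbitrary vocabularies and for vocabularies built from pair merges.

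## 1 Introduction

A language model reads text as a sequence of tokens from a learned vocabulary. Every vocabulary entry costs parameters, and every token in the sequence costs computation. A standard objective is therefore to choose $K$ strings that split a training corpus into as few tokens as possible (Whittington et al., 2025). The difficulty is that a token is paid for once and then shared by all documents.

Kastreva et al. (2025) asked whether this objective has a constant-factor approximation. Unless P = NP it does not, and even a factor $N^{1-\varepsilon}$ is out of reach on a corpus of length $N$ (Ion et al., 2026; Bastan et al., 2026). A useful guarantee must therefore allow a larger vocabulary. Bastan et al. (2026) gave such a guarantee, enlarging both the vocabulary and the token count by a factor $\sqrt L\log N$.

These results leave open how much extra vocabulary an efficient learner needs in order to come close to the optimal token count. We answer this question. Up to logarithmic factors in the vocabulary, the answer is governed by the repetition number $r$.

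Our first contribution is an algorithm. For every integer $\alpha\ge1$ and fixed $\varepsilon>0$, it uses $O(Kr^{1/\alpha}\log^3L)$ tokens and has ratio $(1+\varepsilon)\alpha$. The ratio is thus $3+\varepsilon$ on every corpus with a vocabulary asymptotically smaller than that of Bastan et al. When $r$ is polylogarithmic, the ratio is $1+\varepsilon$ with a polylogarithmic enlargement.

Our second contribution is a matching lower bound under a standard average-case assumption. On general corpora, the optimal ratio for an enlargement $\log^aL$, with constant $a\ge6$, is $\Theta(\log L/\log\log L)$. A constant ratio requires an enlargement $L^{\Omega(1)}$.

## 2 Related Work

Zouhar et al. (2023) and Kozma and Voderholzer (2024) analyze byte-pair encoding through the number of symbols it saves. A constant-factor guarantee for savings does not give one for the number of tokens that remain. For that number, the hardness results above are complemented by Kastreva et al. (2026) and, for pair merges, by Baliga et al. (2026). Kastreva et al. (2025) also prove NP-hardness over one letter, where tokenization amounts to choosing coin denominations. Our lower bound uses the same correspondence.

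Tempus et al. (2026) train tokenizers by rounding a shortest-path linear program. Schmidt et al. (2026) do the same for prunings of fixed split trees. Both report small gaps in experiments. We need a stronger relaxation. For pruning tree ensembles with shared feature costs, Nan et al. (2016) observed that linking a shared resource to each use separately is too weak, and they charged it for the total mass of mutually exclusive uses instead. Our constraints (2) and (4) have this form. The first rounding step is a version of the filtering method of Lin and Vitter (1992).

The second rounding step uses minimizers (Schleimer et al., 2003; Roberts et al., 2004). Cutting at the boundaries of periodic regions and choosing the minimizer order greedily are both ideas from the synchronizing sets of Kempa and Kociumaka (2019). We apply them only inside the overlaps of a cover, so that each covering string remains a single token.

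## 3 Background and Notations

A corpus $D$ is a list of nonempty strings, called documents, over an alphabet $\Sigma$. Logarithms are to base 2 unless marked otherwise. We use the following notation:

- $N$ is the total length of the documents, and $L\ge2$ is the largest length.
- $r$ is the largest integer $e$ such that some document contains $z^e$ for a nonempty string $z$.
- $w(i,j]$ is the substring of $w$ in positions $i+1,\dots,j$. The interval $(i,j]$ *covers* position $p$ if $i<p\le j$.
- $\mathcal S$ is the set of substrings of documents that have length at least 2.

A *vocabulary* $V$ is a finite set of strings of length at least 2. Single letters are free. We write $\mathrm{cost}(V)$ for the least total number of pieces when every document is split into members of $\Sigma\cup V$. It can be computed by shortest paths.

In the *direct model*, every vocabulary is allowed. In the *merge model*, $V$ must be *merge-closed*: each member is a concatenation of two members of $\Sigma\cup V$. This is the optimal pair encoding problem of Kozma and Voderholzer (2024), in which a merge may be applied at selected occurrences. In either model, $\mathrm{OPT}_K$ is the least cost of an allowed vocabulary of size at most $K$, where $K\ge1$.

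A string has *period* $\pi$ if any two of its letters at distance $\pi$ agree. We use two known facts.

**Fact 3.1** (Fine and Wilf, 1965). *A string of length at least $\pi+\pi'$ with periods $\pi$ and $\pi'$ has period $\gcd(\pi,\pi')$.*

**Fact 3.2.** *Suppose that a string $X$ has at most $\Delta k$ distinct substrings of length $k$, for every $k\ge1$. Then a grammar in Chomsky normal form that generates exactly $X$ and has $O(\Delta\log^2(2+|X|/\Delta))$ rules can be computed in deterministic polynomial time.*

Fact 3.2 combines two bounds. The LZ77 parse of $X$ has $Z=O(\Delta\log(2+|X|/\Delta))$ phrases (Raskhodnikova et al., 2013; Kociumaka et al., 2023). Such a parse can be converted into a grammar with $O(Z\log(2+|X|/Z))$ rules (Gawrychowski, 2011; Jeż, 2016).

## 4 Tokenizing with a Vocabulary Budget

Let $y^w_{ij}$ indicate that $(i,j]$ is a piece of document $w$, and let $x_t$ indicate that $t\in\mathcal S$ is in the vocabulary. The obvious way to link these variables is to require $y^w_{ij}\le x_t$ whenever $w(i,j]=t$.

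This link is too weak once the variables are fractional. Take $k$ documents of length $k^2$, each repeating its own letter. Tile each document by blocks of length $k$, with single letters at the two ends, and average over the $k$ shifts. Each block occurrence has weight $1/k$, so $\sum_tx_t=1$ suffices, and the fractional cost is below $2k^2$. Yet any vocabulary of size $k/2$ leaves half of the documents untouched and costs at least $k^3/2$.

Occurrences that cover a common position are mutually exclusive, so we may charge a token for their sum. This gives the following linear program over nonnegative variables:

$$
\begin{aligned}
\min\quad&\sum_{w\in D}\ \sum_{i<j}y^w_{ij}\\
\text{s.t.}\quad&\sum_{i<p\le j}y^w_{ij}=1&&\forall w,p,&&(1)\\
&\sum_{i<p\le j,\ w(i,j]=t}y^w_{ij}\le x_t&&\forall w,p,\ \forall t\in\mathcal S,&&(2)\\
&\sum_{t\in\mathcal S}x_t\le K.&&&&(3)
\end{aligned}
$$

**From direct vocabularies to merges:** In the merge model a token is affordable only if its substrings are. We add a variable $g_u\ge0$ for each $u\in\mathcal S$, with constraints

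$$
\begin{aligned}
&\sum_{i\le i',\ j\ge j'}y^w_{ij}\le g_u&&\text{for every occurrence }w(i',j']=u,&&(4)\\
&\sum_{|u|=k}g_u\le Kk&&\text{for }k=2,\dots,L.&&(5)
\end{aligned}
$$

These constraints are valid. Given a merge-closed $V$ of size at most $K$, let $g_u$ indicate that $u$ is a substring of a member of $V$. Then (4) holds because the pieces of a document are disjoint. For (5), take a shortest member of $V$ that contains $u$. The occurrence of $u$ must cross the boundary between the two parts of that member, and at most $k-1$ strings of length $k$ cross each such boundary.

We write $\mathrm{LP}$ for the optimal value under (1)–(3) in the direct model and under (1)–(5) in the merge model. In both cases

$$N/L\le|D|\le\mathrm{LP}\le\mathrm{OPT}_K.$$

Fix an optimal solution and a rational $\varepsilon\in(0,1]$, and put $\theta=\varepsilon/8$. The *mass* of a set of intervals is the sum of their $y$-values. In the merge model, call a string *cheap* if each of its substrings $u$ of length at least 2 has $g_u\ge\theta$. Call a string *admissible* if it is a concatenation of two cheap strings, possibly empty. In the direct model, every string is admissible.

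We first round the solution to a cover, whose pieces may overlap.

**Lemma 4.1.** *In polynomial time one can find a set $T\subseteq\mathcal S$ of at most $\lceil(K/\theta)\ln(L/\theta)\rceil$ admissible strings, and at most $(1+\varepsilon)\mathrm{LP}$ occurrences of members of $\Sigma\cup T$ that together cover every position of every document.*

**Proof.** Fix a position $p$ of a document $w$. We first show that the inadmissible intervals covering $p$ have mass at most $2\theta$. Only the merge model needs an argument.

If $w(i,j]$ is inadmissible, then $w(i,p]$ or $w(p,j]$ is not cheap. Let $j_0$ be the least index for which $w(p,j_0]$ is not cheap, if there is one. Then $(p,j_0]$ contains an occurrence of some $u$ with $g_u<\theta$. Every interval covering $p$ whose right part is not cheap contains this occurrence. By (4), those intervals have mass below $\theta$. The left part is symmetric.

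Let $q(p)\ge p$ be the largest index such that the intervals covering $p$ and ending at or after $q(p)$ have mass at least $3\theta$. By maximality and (1),

$$
\text{the intervals covering }p\text{ and ending in }[p,q(p)]\text{ have mass greater than }1-3\theta.\tag{6}
$$

Call $(w,p)$ a *demand* if $q(p)>p$. An admissible string $t$ *serves* this demand if $t=w(i,j]$ for some $i<p$ and $j\ge q(p)$. The admissible intervals of this kind have length at least 2 and mass at least $\theta$. Constraint (2) therefore gives

$$\sum_{t\text{ serves }(w,p)}x_t\ge\theta.$$

Sum this inequality over any set of demands and apply (3). It follows that some string serves at least a $\theta/K$ fraction of that set. Build $T$ greedily, each time adding a string that serves the most unserved demands. After the stated number of steps, at most $N\theta/L\le\theta\,\mathrm{LP}$ demands remain unserved.

Now process each document from $p=1$ until $p$ passes its end.

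- If $(w,p)$ is an unserved demand, take the letter at $p$ and move to $p+1$.
- Otherwise take an occurrence covering $p,\dots,q(p)$ and move to $q(p)+1$. This occurrence is a letter if $q(p)=p$, and a serving member of $T$ if $q(p)>p$.

The ranges $[p,q(p)]$ in steps of the second kind are disjoint. By (6), there are at most $\mathrm{LP}/(1-3\theta)$ such steps. The total is at most $\bigl(\theta+1/(1-3\theta)\bigr)\mathrm{LP}\le(1+\varepsilon)\mathrm{LP}$. ∎

To remove an overlap, the two neighboring strings must be trimmed. Each trimmed version costs a vocabulary entry, so we need a rule that trims each string in only a few ways.

A *splitting rule* assigns a factorization $o=o^-f\,o^+$ to every string $o$ that is a prefix or suffix of a member of $T$, including the empty string. The factorization depends only on the string $o$. When $o$ is an overlap, the left neighbor keeps $o^-$, the right neighbor keeps $o^+$, and the *filler* $f$ is tokenized separately. Accordingly, the *left trims* of $t$ are the numbers $|o^-f|$ for prefixes $o$ of $t$. Its *right trims* are the numbers $|fo^+|$ for suffixes $o$ of $t$. Put $\Lambda=\lceil\log L\rceil$.

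**Lemma 4.2.** *Given an integer $b\ge2$ and positive integer weights $(\omega_t)_{t\in T}$, one can compute in polynomial time a splitting rule and positive integers $\nu(t)$ with the following properties.*

1. *Each $t\in T$ has at most $\nu(t)$ left trims and at most $b\,\nu(t)$ right trims.*
2. *$\sum_t\omega_t\nu(t)\le56\Lambda\sum_t\omega_t$.*
3. *There is a set $F$ of at most $b\Lambda^2|T|$ substrings of members of $T$ such that the filler of every suffix of a member of $T$ is a concatenation of at most $\lfloor\log_br\rfloor$ members of $F$.*

**Proof.** If $|o|<8$, put $o^-=o$. This gives each $t$ at most 8 left trims and one right trim. Otherwise let $k\ge4$ be the power of two with $2k\le|o|<4k$. There are at most $\Lambda$ such scales, and we treat each one separately.

Call a string of length $k$ a *$k$-gram*, and call it *periodic* if its least period is at most $k/4$. We use the following observation.

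> $(\ast)$ If two periodic $k$-grams start at distance at most $k/2$ in a string, then they have the same least period, and their union has that period.

Indeed, let their least periods be $\pi$ and $\pi'$. Their intersection has length at least $k/2\ge\pi+\pi'$, so by Fact 3.1 it has period $\gcd(\pi,\pi')$. It contains a full period of each $k$-gram, so both $k$-grams have this period too. Hence $\pi=\pi'$, and the period extends to the union.

*Case 1: every $k$-gram of $o$ is periodic.* By $(\ast)$, they share a least period $\pi\le k/4$, which is also a period of $o$. Let $z$ be the lexicographically least substring of $o$ of length $\pi$. Since $\pi$ is least, the $\pi$ rotations of $z$ are distinct. So there is a unique factorization

$$o=\sigma z^e\sigma',\qquad|\sigma|,|\sigma'|<\pi.$$

The first $k$-gram of $o$ determines $z$ and $\sigma$, and the last determines $z$ and $\sigma'$. Also $e\le r$ and $k<e\pi<4k$.

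Let $\ell=\lfloor\log_be\rfloor$ and $e_1=b^\ell\lfloor e/b^\ell\rfloor$. Let $e_2=0$ if $e_1=e$, and $e_2=b^\ell$ otherwise. Set

$$o^-=\sigma z^{e-e_1},\qquad f=z^{e_1+e_2-e},\qquad o^+=z^{e-e_2}\sigma'.$$

For example, with $b=10$ the string $z^{347}$ is split as $z^{47}\cdot z^{53}\cdot z^{247}$. In general $0\le e_1+e_2-e<b^\ell$. Writing this exponent in base $b$ expresses $f$ as at most $\ell\le\lfloor\log_br\rfloor$ strings of the form $z^{ab^h}$, with $1\le a<b$ and $h<\ell$.

Fix $t$, $k$ and one end of $t$. Then $z$ is fixed, and $e$ varies by a factor less than 4, so $\ell$ takes at most three values. The left trim $|\sigma|+e_2\pi$ takes at most 4 values. The right trim $e_1\pi+|\sigma'|$ takes at most $3b$ values. The fillers of the suffixes of $t$ at this scale use at most $b\Lambda$ strings. The remaining cases have empty fillers, so this proves property 3.

*Case 2: $o$ has both periodic and nonperiodic $k$-grams.* Find the first $k$-gram whose type differs from that of the next one, and cut $o$ just before it.

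Fix $t$, $k$ and one end of $t$. All these cuts lie at changes of type within the $\min(|t|,4k)$ letters at that end. The starting positions of $k$-grams there span a distance of at most $3k$. By $(\ast)$, successive maximal runs of periodic $k$-grams are more than $k/2$ apart. So there are at most 6 runs and at most 12 trims.

*Case 3: no $k$-gram of $o$ is periodic.* Cut $o$ just before the leftmost occurrence of its least $k$-gram, in an order on $k$-grams that we now construct.

For each end of each $t$ at which this case arises, form a *window* of weight $\omega_t$ from the $\min(|t|,4k)$ letters at that end. Its *core* is the set of distinct $k$-grams in the outermost $2k$ letters. These $k$-grams are nonperiodic, so any two that start at distance at most $k/4$ differ. The core therefore has at least $k/4$ members.

Call a position of the window *exposed* if the $k$-gram starting there is no larger than every member of the core. Every $o$ of this scale at this end contains the core. Hence it is cut just before an exposed position.

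We rank the $k$-grams from the smallest upward. A window is *alive* while no member of its core has been ranked. Let $\Omega>0$ be the total weight of the living windows. For an unranked $u$, let $A(u)$ be the weighted number of occurrences of $u$ in living windows. Let $C(u)$ be the weight of the living windows whose core contains $u$. Then

$$\sum_uA(u)\le4k\Omega,\qquad\sum_uC(u)\ge k\Omega/4.$$

So some $u$ has $C(u)>0$ and $A(u)\le16\,C(u)$. Rank it next. When no window is alive, rank the remaining $k$-grams arbitrarily.

A position is exposed exactly when its window was alive just before its $k$-gram was ranked. Each window dies once. The weighted number of exposed positions is thus at most 16 times the total weight of the windows, which is at most $2\sum_t\omega_t$.

Finally, let $\mu(t)$ count the exposed positions in all windows of $t$, over all scales. We have shown that $\sum_t\omega_t\mu(t)\le32\Lambda\sum_t\omega_t$. The string $t$ has at most $8+16\Lambda+\mu(t)$ left trims and at most $1+(3b+12)\Lambda+\mu(t)$ right trims. Properties 1 and 2 follow with $\nu(t)=24\Lambda+\mu(t)$. ∎

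**Lemma 4.3.** *Given $b\ge2$ and a cover of the corpus by $Q$ occurrences of members of $\Sigma\cup T$, one can compute in polynomial time a vocabulary $V$ of substrings of members of $T$ such that*

$$|V|=O(b|T|\log^2L),\qquad\mathrm{cost}(V)\le(1+\lfloor\log_br\rfloor)\,Q.$$

**Proof.** Apply Lemma 4.2 with unit weights to get a first rule, with numbers $\nu_1(t)$. Apply it again with weights $\nu_1(t)$ to get a second rule, with numbers $\nu_2(t)$. Then

$$\sum_t\nu_1(t)\nu_2(t)\le(56\Lambda)^2|T|.\tag{7}$$

Discard occurrences until the cover is minimal. List the intervals of a document $w$ from left to right as $(i_1,j_1],\dots,(i_s,j_s]$. Both sequences of endpoints increase strictly. Coverage gives $i_{h+1}\le j_h$, and minimality gives $j_h<i_{h+2}$. Thus the overlaps $o_h=w(i_{h+1},j_h]$ occupy disjoint parts of $w$.

An overlap next to a single letter is empty, by minimality. So every nonempty $o_h$ is a suffix of one member of $T$ and a prefix of the next.

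Split $o_h$ by the first rule when $h$ is odd and by the second when $h$ is even. The trimmed occurrences and the fillers partition $w$. Each filler takes at most $\lfloor\log_br\rfloor$ tokens, which gives the bound on the cost. Let $V$ consist of all pieces of length at least 2 that are used.

Each occurrence of $t$ receives its left trim from one rule and its right trim from the other. This includes the ends of a document, since 0 is a trim of both rules. So $t$ has at most $2b\,\nu_1(t)\nu_2(t)$ trimmed versions. The size bound follows from (7) and property 3. ∎

We can now state the main algorithmic result.

**Theorem 4.4.** *In each of the two models there is a deterministic polynomial-time algorithm that, given $D$, $K$, an integer $b\ge2$ and a rational $\varepsilon\in(0,1]$, returns an allowed vocabulary $V$ with*

$$\mathrm{cost}(V)\le(1+\varepsilon)\bigl(1+\lfloor\log_br\rfloor\bigr)\mathrm{OPT}_K.$$

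*Its size is $O\bigl(Kb\,\varepsilon^{-1}\log(L/\varepsilon)\log^2L\bigr)$ in the direct model and $O\bigl(Kb\,\varepsilon^{-1}\log(L/\varepsilon)\log^4L\bigr)$ in the merge model.*

**Proof.** Lemmas 4.1 and 4.3 give a vocabulary $V$ with the stated cost and the first size bound. This settles the direct model. In the merge model it remains to find a small merge-closed superset of $V$. We may assume that $V$ is nonempty.

Let $X$ be the concatenation of the members of $V$, each followed by its own new separator symbol. For $k\ge2$, a substring $u$ of $X$ of length $k$ is of one of three kinds.

- It contains a separator. There are at most $k|V|$ of these.
- It crosses the boundary between the two cheap parts of a member of $T$. There are at most $k|T|$ of these.
- It lies inside a cheap string, so $g_u\ge\theta$. By (5), there are at most $kK/\theta$ of these.

The number of distinct letters of $X$ is at most one more than its number of distinct substrings of length 2. Fact 3.2 therefore applies with $\Delta=3(|V|+|T|+K/\theta)$. Since $|X|\le(L+1)|V|$, it gives a grammar with $G=O(\Delta\log^2L)$ rules.

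The expansions of length at least 2 that contain no separator form a merge-closed set of size at most $G$. A nonterminal whose expansion contains a separator occurs at most once in the derivation tree. Hence the tree has at most $2G$ maximal subtrees without separators. Each member of $V$ is spelled by consecutive such subtrees. Joining them from left to right adds at most $2G$ strings in total. The resulting set is merge-closed, contains $V$, and has at most $3G$ members. ∎

**Corollary 4.5.** *The following guarantees are achievable in deterministic polynomial time.*

*(a) For every integer $\alpha\ge1$ and fixed $\varepsilon$: cost at most $(1+\varepsilon)\alpha\,\mathrm{OPT}_K$, with $O(Kr^{1/\alpha}\log^3L)$ tokens in the direct model and $O(Kr^{1/\alpha}\log^5L)$ in the merge model.*

*(b) For every $B\ge\log^6L$: cost $O(1+\log r/\log B)\,\mathrm{OPT}_K$, with at most $BK$ tokens in either model.*

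**Proof.** For (a), take $b=\lfloor r^{1/\alpha}\rfloor+1$, so that $\lfloor\log_br\rfloor\le\alpha-1$.

For (b), take $\varepsilon=1$. The size is then at most $C_0Kb\log^5L$ for an absolute constant $C_0$. Choose $b=\lfloor B^{1/6}/C_0\rfloor$, which is at least $\max(2,B^{1/7})$ once $B$ exceeds a constant. For smaller $B$, the length $L$ is bounded, and the empty vocabulary has ratio at most $L$. ∎

A little randomness in the text keeps $r$ small. Suppose that the document lengths are fixed and that, given the preceding text, no letter has probability above $1-\rho$. A union bound over starting positions and periods gives $\Pr[r\ge e]\le N^2(1-\rho)^{e-1}$. So $r=O(\rho^{-1}\log N)$ with high probability. For constant $\rho$, part (a) then gives ratio $1+\varepsilon$ with an enlargement polylogarithmic in $N$.

**Complexity:** The linear program has $O(NL)$ variables and $O(NL^2)$ nontrivial constraints, and it is solved once. The greedy step of Lemma 4.1 has at most $N$ iterations. Lemma 4.2 ranks at most $N$ strings at each of $O(\log L)$ scales.

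## 5 Hardness with a Larger Vocabulary

In this section we show that Corollary 4.5(b) cannot be improved by more than a constant factor. We construct document lengths that are short sums of a few hidden numbers, but that look uniformly random to efficient algorithms.

Fix an integer $d\ge3$ and $\gamma\in(0,1)$. An *equation* on $n$ variables consists of a uniformly random $d$-subset $S$ of $\{1,\dots,n\}$ and a bit $\beta$. In a *null* instance, all the bits are independent and uniform. In a *planted* instance, there is one uniformly random secret in $\{0,1\}^n$. Each $\beta$ is the parity of the secret on $S$, flipped independently with probability $n^{-\gamma}$.

**Hypothesis 5.1** (sparse learning parity with noise). *There are $d\ge3$ and $\gamma\in(0,1)$ such that, for all large $n$, no circuit of size $2^{n^\gamma}$ distinguishes planted from null instances of $\lceil n^{1+\gamma}\rceil$ equations with advantage $1/2$.*

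This is the subexponential form of an assumption that goes back to Alekhnovich (2003); see also Feige (2002) and Applebaum et al. (2010). The constant $\gamma$ may be arbitrarily small.

We first transfer the assumption from parities to integer sums. For integers $\tau$ and $m$, define a distribution $\mathcal H$ on $\{0,\dots,2^\tau-1\}^m$ by

$$Y_j=\Bigl(\sum_{i\in S_j}s_i+\xi_j\Bigr)\bmod2^\tau,\qquad j=1,\dots,m.$$

Here $s_1,\dots,s_n$ are uniform $\tau$-bit integers, the $S_j$ are uniform $d$-subsets, and each of the $\tau$ bits of $\xi_j$ is 1 with probability $n^{-\gamma}$. All these choices are independent.

**Lemma 5.2.** *Suppose that $32\tau^2m\le n^{1+\gamma}$ and that a circuit of size $Z$ distinguishes $\mathcal H$ from the uniform distribution with advantage $1/2$. Then a circuit of size $\mathrm{poly}(Z,n)$ distinguishes the instances of Hypothesis 5.1 with advantage at least $3/4$.*

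**Proof.** Let $\mathcal H_\ell$ keep the lowest $\ell$ bits of each $Y_j$ and replace the others by uniform bits. Then $\mathcal H_0$ is uniform and $\mathcal H_\tau=\mathcal H$. For some $\ell<\tau$, the acceptance probabilities under $\mathcal H_\ell$ and $\mathcal H_{\ell+1}$ differ by at least $1/(2\tau)$.

Given $m$ equations $(S_j,\beta_j)$, sample integers $s'_i$ and $\xi'_j$ distributed as the lowest $\ell$ bits of $s_i$ and $\xi_j$. Let the lowest $\ell+1$ bits of $Y_j$ be

$$\Bigl(\sum_{i\in S_j}s'_i+\xi'_j+2^\ell\beta_j\Bigr)\bmod2^{\ell+1},$$

and make the other bits uniform. For planted equations, the secret supplies the next bit of each $s_i$, and the noise supplies the next bit of each $\xi_j$. The result is $\mathcal H_{\ell+1}$. For null equations, the next bit of $Y_j$ is uniform and independent of the rest, so the result is $\mathcal H_\ell$.

To amplify the advantage, form $32\tau^2$ disjoint batches of $m$ equations. For each batch draw a fresh uniform vector in $\{0,1\}^n$, and add its parity on $S_j$ to $\beta_j$. The batches are now independent planted instances or independent null instances. Run the test on each batch, and compare the fraction accepted with the midpoint of the two acceptance probabilities. By Chebyshev's inequality, the error probability in either case is at most $(4\tau)^2/(4\cdot32\tau^2)=1/8$. Fixing the random choices by averaging gives the circuit. ∎

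**Theorem 5.3.** *Under Hypothesis 5.1 there is a constant $c>0$ for which the following holds in both models. Let $\mathcal A$ be a randomized polynomial-time algorithm with input $(D,K,B)$. For every sufficiently large integer $B$ and all integers $r,L$ with $\log L\le B\le r\le L$, there are a budget $K$ and a binary corpus with parameters $L$ and $r$ on which $\mathcal A$, with probability greater than $1/3$, fails to return a vocabulary $V$ satisfying*

$$|V|\le BK,\qquad\mathrm{cost}(V)\le c\,\frac{\log r}{\log B}\,\mathrm{OPT}_K.$$

*If $r=L$, the corpus uses only one letter.*

**Proof.** Put $c=\gamma/(288(2d+3))$ and

$$\tau=\Bigl\lfloor\log\frac r{d+2}\Bigr\rfloor,\qquad n=\lceil B^{8/\gamma}\rceil,\qquad K=\tau(n+1)+2B,\qquad m=4BK.$$

All asymptotics below are for $B\to\infty$. For large $B$,

$$\tfrac12\log r\le\tau\le B\le n^{\gamma/8},\qquad32\tau^2m\le n^{1+\gamma},\qquad\log m\le\frac{18}\gamma\log B.\tag{8}$$

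The last two inequalities use $m=O(n^{1+\gamma/4})$ and $n\le B^{9/\gamma}$.

Given $Y\in\{0,\dots,2^\tau-1\}^m$, form $m$ *main* documents. The $j$th consists of $Y_j+(d+1)2^\tau$ copies of the letter $\mathtt a$, so its length is below $r$. Add the document $\mathtt a^r$. If $r<L$, also add the prefix of length $L$ of the Thue–Morse word, which contains no cube (Thue, 1912). The corpus has parameters exactly $L$ and $r$.

*Planted lengths.* Let $Y\sim\mathcal H$. Take the following vocabulary, omitting strings of length below 2:

- the strings $\mathtt a^{2^h}$ for $1\le h\le\tau$;
- for each $i$, the powers of $\mathtt a$ given by the partial sums of the binary expansion of $s_i$;
- the Thue–Morse blocks $u_h=u_{h-1}v_{h-1}$ and $v_h=v_{h-1}u_{h-1}$ for $1\le h\le\log L$, where $u_0,v_0$ are the two letters.

This vocabulary is merge-closed and has at most $K$ members.

Write $\sum_{i\in S_j}s_i+\xi_j=Y_j+\kappa_j2^\tau$, where $0\le\kappa_j\le d$. The $j$th main document has length

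$$\sum_{i\in S_j}s_i+\xi_j+(d+1-\kappa_j)2^\tau.$$

It therefore needs at most $2d+1$ tokens, plus one for each nonzero bit of $\xi_j$. The expected total number of nonzero bits is $m\tau n^{-\gamma}=o(m)$. The extra documents need at most $2(d+2)+\tau+\log L+1\le m$ tokens. By Markov's inequality, with probability $1-o(1)$ we have, in both models,

$$\mathrm{OPT}_K\le(2d+3)m.\tag{9}$$

*Uniform lengths.* Let $Y$ be uniform, and put $C=\lfloor\tau/(4\log m)\rfloor$. Fix a vocabulary of size at most $BK=m/4$. Only its powers of $\mathtt a$ of length at most $r$ matter for the main documents. The number of lengths it can form with at most $C$ tokens is at most

$$(m/4+2)^C\le m^C\le2^{\tau/4}.$$

Each main document has such a length with probability at most $2^{-3\tau/4}$, independently of the others. The probability that at least half of them do is at most $2^m2^{-3\tau m/8}$.

There are at most $r^{m/4}$ relevant vocabularies, and $r=O(2^\tau)$. A union bound over them gives probability at most $(O(2^{-\tau/8}))^m=o(1)$. So with probability $1-o(1)$, every vocabulary of size at most $BK$ satisfies

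$$\mathrm{cost}(V)>\frac m2(C+1)>\frac{m\tau}{8\log m}\ge\frac{\gamma m\log r}{288\log B},\tag{10}$$

where the last step uses (8).

*The distinguisher.* Suppose that $\mathcal A$ succeeds with probability at least $2/3$ on every corpus of this form. Given $Y$, build the corpus and run $\mathcal A$. Accept if its output has size at most $BK$ and cost at most the right side of (10).

By (9) and the choice of $c$, this test accepts $\mathcal H$ with probability at least $2/3-o(1)$. By (10), it accepts the uniform distribution with probability $o(1)$. After its random bits are fixed, it is a circuit of size $\mathrm{poly}(mL)=2^{O(n^{\gamma/8})}$, since $\log L\le B\le n^{\gamma/8}$. Lemma 5.2 now contradicts Hypothesis 5.1 for large $B$. ∎

When $L\le B^{O(1)}$, the circuit in this proof has size polynomial in $n$. Hardness against polynomial-size circuits is then enough. Taking $r=L$ and $B=\lfloor L^{c/\alpha}\rfloor$, this weaker assumption already shows that a constant ratio $\alpha\ge1$ requires an enlargement $L^{\Omega(1/\alpha)}$. Corollary 4.5(a) achieves $L^{O(1/\alpha)}$ for $\alpha\ge2$.

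## 6 Conclusion

With a vocabulary enlarged by a factor $B\ge\log^6L$, the token count can be approximated within $O(1+\log r/\log B)$. Under Hypothesis 5.1, no polynomial-time algorithm does better by more than a constant factor. Long repetitions are the only obstacle in this range: without them, a polylogarithmic enlargement brings the token count within $1+\varepsilon$ of the optimum.

Three questions remain. We do not determine the ratio for smaller $B$. The lower bound rests on an average-case assumption rather than on P ≠ NP. Finally, our vocabularies are used with shortest-path segmentation, and we prove no guarantee for the encoder that applies every merge at every occurrence.
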